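\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dv}{div}

\title{A sharp overfitting threshold for joint image reconstruction and motion estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time-discretized model of Chen, Gris and \"Oktem describes a moving object by a template, penalized by total variation with weight $\mu_1$, and a velocity field, penalized in an admissible Hilbert space with weight $\mu_2$. Wei and Chen studied the existence of its global minimizers. We ask whether these minimizers remove noise. We consider independent Gaussian noise, a fixed number of gates and resolution $m\to\infty$, for voxel data in dimension $N\ge2$ and for planar projections in finitely many directions. Our assumptions on the velocity space are verified for cut-off Gaussian kernels in the first case and for $H_0^3$ on the disc in the second. If $\mu_1,\mu_2\to0$ and $m\mu_1\to\infty$, the answer changes at an explicit value of $\mu_2\log^2(m\mu_1)$. Above it, the fitted data approach the noise-free data at every gate. Below it, the last gates reproduce their noise. For equally spaced gates, the number of gates that fail first is given by the secretary problem. For voxel data of an object whose observed frames are not all equal, we also prove that the largest noise level that any choice of parameters can handle has order $\log m$. Local averaging handles every level $o(m^{N/2})$.
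\end{abstract}

\noindent\textbf{Keywords.} Spatiotemporal imaging, joint image reconstruction and motion estimation, total variation, flow of diffeomorphisms, overfitting, phase transition

\section{Introduction}

In gated imaging of the heart or lung, the dose is divided among several gates, and the data of each gate are noisy. Joint image reconstruction and motion estimation aims to pool these data. In the model of \cite{CGO}, every frame is a deformation of one template. The template is regularized by total variation (TV), and the deformations by the kinetic energy of large deformation diffeomorphic metric mapping (LDDMM) \cite{Younes}. The authors in \cite{WC} studied the existence of global minimizers of the time-discretized model. In contrast with earlier optimal control formulations, their template is unknown and their velocity field need not be divergence-free. It is natural to ask whether the resulting minimizers remove noise, and how much noise they can tolerate.

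For a known template, stability and convergence were proved in \cite{CO} as the norm of the data error tends to zero. That limit does not cover measurements which become more numerous while each remains noisy. In the latter situation, static TV regularization converges at polynomial rates \cite{HR}. The closest negative results concern template estimation from many independently deformed images. Joint minimization is then biased, as observed in \cite{AAT} and proved in \cite{DATP1,DATP2}. These results let the number of images grow in a fixed data space. We fix the number of gates, refine the data, and allow the regularization parameters to be tuned.

The mechanism studied here comes from the two freedoms admitted in \cite{WC}. A compressible flow of length $R$ can magnify a small region by a factor exponential in $R$. An image of total variation $M$ can therefore be stored in a tiny template of bounded total variation and recovered with kinetic energy $O(\log^2M)$. This resembles pinching in curve registration \cite{MRSS}, except that the deformation evades the regularizer instead of the data term. The main task is to find the exact cost of fitting noise. For this we must also exclude cheaper strategies that store the noise in the deformation itself.

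\textbf{Contributions.} Let $\sigma$ be the standard deviation of the Gaussian noise and $m$ the resolution. For voxel data and planar sparse-view data, under the assumptions on the velocity space in Section~\ref{setting}, we determine which gates are denoised by the global minimizers when $\mu_1,\mu_2\to0$ and $m\mu_1\to\infty$ (Theorem~\ref{main}). For gates $t_i=i/T$, overfitting starts when $\mu_2\log^2(m\mu_1)$ falls below
\[
 \lambda_*=\sigma^2\kappa^2\max_{1\le q\le T}\frac qT\sum_{l=q}^T\frac1l .
\]
Here $\kappa$ is a growth rate of the diffeomorphism group, which we compute for Gaussian and certain Sobolev kernels. The threshold does not depend on the object. Moreover, for voxel data with non-identical frames, no parameter choice is consistent once $\sigma\ge C\log m$, even a choice that uses the true object. A consistent choice exists when $\sigma=o(\log m)$ (Theorem~\ref{tolerance}). This second result holds for every velocity space that is compactly and densely embedded in $C_0^1$.

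\textbf{Outline.} Section~\ref{sec2} contains the preliminaries and the problem setting. Section~\ref{sec3} proves matching bounds for the cost of fitting noise and computes the constants. Section~\ref{sec4} derives the behavior of the minimizers, and Section~\ref{sec5} concludes.

\section{Mathematical preliminaries}\label{sec2}

Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded connected Lipschitz domain. Positive constants $c,C$ may change from line to line. They never depend on $m,\mu_1,\mu_2$ or the realization of the noise. ``With high probability'' means with probability tending to one as $m\to\infty$, and $o_P(1)$ denotes convergence to zero in probability.

\subsection{Space of $BV$ functions}

Write $\TV(I)=|DI|(\Omega)$. We use the standard extension, coarea and Poincar\'e--Sobolev theorems \cite{AFP}. In particular, by treating its mean separately, $I\in BV(\Omega)$ can be extended to $\R^N$ with variation at most $C\TV(I)$. The next lemma uses the covering method of Birman--Solomyak and Rozenblum \cite{BS,Roz}.

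\begin{lemma}\label{weighted}
Let $\rho\in L^N(\Omega)$ be positive and $d\in\mathbb N$. There is a subspace $Z\subset L^\infty(\Omega)$ of dimension at most $Cd$ such that
\[
 \inf_{z\in Z}\int_\Omega|I-z|\rho\,dx\le Cd^{-1/N}\|\rho\|_{L^N}\TV(I)
 \qquad\text{for all }I\in BV(\Omega),
\]
where $C$ depends only on $\Omega$.
\end{lemma}
\begin{proof}
Extend $I$ as above and $\rho$ by zero. Each point of $\Omega$ is the center of a ball of radius at most $\operatorname{diam}\Omega$ that carries the fraction $1/d$ of $\int\rho^N$. Besicovitch's theorem gives a subcover $\{B_l\}$ of bounded overlap, hence with at most $Cd$ members. Partition $\Omega$ into measurable sets $E_l\subset B_l$, and let $Z$ be spanned by their indicators. If $z$ equals on $E_l$ the mean of $I$ over $B_l$, then the H\"older and Poincar\'e--Sobolev inequalities give
\[
 \int_{E_l}|I-z|\rho\,dx\le Cd^{-1/N}\|\rho\|_{L^N}|DI|(B_l).
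\]
Sum over $l$.
\end{proof}

\subsection{Flow of diffeomorphisms}

Let $C_0^k$ be the closure of $C_c^\infty(\Omega;\R^N)$ in the $C^k$ norm. A Hilbert space $\V$ is \emph{$k$-admissible} if it embeds continuously in $C_0^k$. We always assume that $\V$ is $1$-admissible. We call it \emph{rich} if the embedding in $C_0^1$ is compact and has dense range.

Let $\phi_t^v$ be the flow of $v\in L^2([0,1],\V)$, and let $\G$ be the group of all maps $\phi_1^v$. The length of $\phi\in\G$ is
\[
 |\phi|=\inf\Big\{\int_0^1\|v(t)\|_\V\,dt:\ \phi_1^v=\phi\Big\}.
\]
We recall the following facts from \cite{Younes}. Length is subadditive and invariant under inversion, and $\|\phi-\Id\|_{C^1}\le C|\phi|e^{C|\phi|}$. Sets of bounded length are bounded in $C^k$ if $\V$ is $k$-admissible. Weak convergence of velocity fields implies uniform convergence of the flows and their inverses.

\begin{definition}[Growth rates]
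The volume rate $\gamma$ is the infimum of the numbers $a\ge0$ such that
\[
 \sup_{\phi\in\G}e^{-a|\phi|}\|\det D\phi\|_\infty<\infty .
\]
The area rate $\beta$ is defined in the same way, with the operator norm of the cofactor matrix $\cof D\phi$ in place of $\det D\phi$.
\end{definition}

Both rates are finite. They control the transport of images as follows.

\begin{lemma}\label{transport}
For $h\in BV(\Omega)$ and $\phi\in\G$,
\[
 \|h\circ\phi^{-1}\|_{L^1}\le\|\det D\phi\|_\infty\|h\|_{L^1},\qquad
 \TV(h\circ\phi^{-1})\le\sup_{\operatorname{supp}h}|\cof D\phi|\;\TV(h).
\]
If $|\eta|,|\tilde\eta|\le r$ and $\|\eta^{-1}-\tilde\eta^{-1}\|_\infty\le\delta$, then
$\|h\circ\eta^{-1}-h\circ\tilde\eta^{-1}\|_{L^1}\le C_r\delta\TV(h)$.
\end{lemma}
\begin{proof}
The first two bounds follow by a change of variables. For the third, extend $h$ and let $h_\delta$ be its mollification at scale $\delta$. Then $\|h-h_\delta\|_{L^1}\le C\delta\TV(h)$, and
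\[
 |h_\delta(x)-h_\delta(y)|\le C\delta^{1-N}|Dh|(B(x,2\delta))\qquad\text{for }|x-y|\le\delta.
\]
Take $x=\eta^{-1}(z)$ and $y=\tilde\eta^{-1}(z)$, and integrate in $z$, using the bounds on the Jacobians.
\end{proof}

\subsection{Problem setting}\label{setting}

Fix $0=t_0<t_1<\dots<t_T\le1$. A template $I\in BV(\Omega)\cap L^\infty(\Omega)$ and a velocity field $v$ generate the frames $f_i=I\circ(\phi_{t_i}^v)^{-1}$. For $\mu_1,\mu_2>0$, the functional of \cite{CGO,WC} is
\begin{equation}\label{model}
\begin{aligned}
 \J(I,v)&=\frac1T\sum_{i=1}^T\|\T_if_i-g_i\|^2+\mu_1\TV(I)+\mu_2E(v),\\
 E(v)&=\frac1T\sum_{i=1}^T\int_0^{t_i}\|v(t)\|_\V^2\,dt .
\end{aligned}
\end{equation}
The interval $(t_{i-1},t_i)$ has weight $(T-i+1)/T$ in $E$. Hence the Cauchy--Schwarz inequality gives
\begin{equation}\label{clock}
 |\phi_{t_j}^v|^2\le\tau_jE(v),\qquad
 \tau_j=\sum_{i=1}^j\frac{T(t_i-t_{i-1})}{T-i+1}.
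\end{equation}
Conversely, let $\phi_0=\Id$ and $\phi_1,\dots,\phi_T\in\G$. Concatenating paths of constant speed gives a field $v$ with $\phi_{t_i}^v=\phi_i$ and
\begin{equation}\label{join}
 E(v)\le\sum_{i=1}^T\frac{(|\phi_i\circ\phi_{i-1}^{-1}|+1)^2}{\tau_i-\tau_{i-1}}.
\end{equation}

We consider two kinds of data at resolution $m$.
\begin{itemize}
\item \emph{Voxel data.} An open cube $Q\subset\Omega$, possibly all of $\Omega$, is divided into $m^N$ equal voxels. The operator $\T_i=\T$ takes the mean over each voxel.
\item \emph{Projection data.} Here $\Omega$ is the unit disc. Gate $i$ has a fixed finite nonempty set $\Theta_i$ of pairwise nonparallel unit vectors. The operator $\T_i$ takes the means of
$P_\theta f(z)=\int f(z\theta+y\theta^\perp)\,dy$, $\theta\in\Theta_i$, over $m$ equal subintervals of $(-1,1)$.
\end{itemize}
The data of a gate are thus step functions on $n$ equal cells of $Q$ or $\Theta_i\times(-1,1)$. We give these sets total measure one, and write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms. The operators $\T_i$ are bounded on $L^1$ and on $L^2$, uniformly in $m$. A fixed true pair $(I^\dagger,v^\dagger)$, with frames $f_i^\dagger$, produces
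\[
 g_i=\T_if_i^\dagger+\sigma\xi_i,
\]
where all the cell values of $\xi_1,\dots,\xi_T$ are independent standard Gaussian variables.

The sharp threshold will be proved in two settings, each with its own constant $\kappa$. Examples are given in Proposition~\ref{examples}.
\begin{itemize}
\item[(V)] The data are voxel data and $\kappa=\frac{N-1}N\gamma$. The space $\V$ is rich, which implies $\kappa>0$ by Lemma~\ref{contraction}, and is $k$-admissible for some $k\ge\max\{2,\beta/\kappa\}$.
\item[(P)] The data are projection data and $\kappa=\beta$. The space $\V$ contains $C_c^\infty(\Omega;\R^2)$. For each $a<\beta$, some $u\in C_c^\infty$ with $\|u\|_\V\le1$ has a zero at which $Du$ has eigenvalues $0<a_1<a_2$ with $a_2>a$ and $a_2/a_1\notin\mathbb N$.
\end{itemize}
Except in Theorem~\ref{tolerance} and the remark following it, $\sigma>0$ is fixed and the deterministic parameters satisfy
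\begin{equation}\label{regime}
 \mu_1,\mu_2\to0,\qquad L:=\log(m\mu_1)\to\infty,\qquad \mu_2L^2\to\lambda\in[0,\infty].
\end{equation}
The limiting cost of fitting the noise from gate $j$ onward will be
\begin{equation}\label{H}
 H_j=\sigma^2\frac{j-1}T+\frac{\lambda}{\kappa^2\tau_j}\quad(1\le j\le T),\qquad H_{T+1}=\sigma^2 .
\end{equation}

\begin{remark}[Existence]\rm
The existence proof in \cite{WC} uses the inequality $\|h\|_{L^\infty}\le C\TV(h)$ for functions of mean zero, which fails for $N\ge2$. The conclusion is nevertheless correct for our operators. Set $v=0$ after $t_T$. Since $\T_i1\ne0$, minimizing sequences are bounded in $BV\times L^2([0,1],\V)$. Along a subsequence the frames converge in $L^1$ by Lemma~\ref{transport}, so there is a minimizer with $I\in BV$. Let $r$ be the difference between $I$ and its truncation at levels $\pm b$. For large $b$, minimality and the coarea and Sobolev inequalities give
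\[
 \mu_1\TV(r)\le A\|r\|_{L^1}\le CA\,|\{|I|>b\}|^{1/N}\TV(r),
\]
with $A$ independent of $b$. Hence $r=0$ for large $b$. See \cite{BIM} for general results of this kind.
\end{remark}

We will use the following form of the standard entropy criterion for a uniform law of large numbers \cite{vdG}.

\begin{lemma}\label{lln}
Let $\mathcal H_m$ be deterministic sets of data with $\|h\|\le A$ for all $h\in\mathcal H_m$. Suppose that $\mathcal H_m$ lies within $\|\cdot\|_1$-distance $o(1)$ of a union of $e^{o(n)}$ subspaces, whose maximal dimension is $o(n)$. Then $\sup_{h\in\mathcal H_m}|\langle\xi_i,h\rangle|=o_P(1)$.
\end{lemma}
\begin{proof}
Fix $\delta>0$. The volume bound for balls in finite-dimensional normed spaces gives a $\delta$-net of $\mathcal H_m$ for $\|\cdot\|_1$, contained in $\mathcal H_m$, with $e^{o(n)}$ elements. For each element $h_0$, the variable $\langle\xi_i,h_0\rangle$ is Gaussian with variance at most $A^2/n$. The maximum of their absolute values is therefore $o_P(1)$. If $\|h-h_0\|_1\le\delta$, then
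\[
 |\langle\xi_i,h-h_0\rangle|\le b\delta+2A\|\xi_i\one_{\{|\xi_i|>b\}}\|.
\]
Let $m\to\infty$, then $\delta\to0$, and finally $b\to\infty$.
\end{proof}

\section{Cost of fitting the noise}\label{sec3}

We show that the critical length of a flow is $L/\kappa$. Slightly longer flows can fit almost all the noise, and slightly shorter flows can fit almost none.

\subsection{Contraction of the template}

The first lemma turns any fast decay of volume into an isotropic contraction. Mixing the singular directions by rotations is an idea from the theory of Lyapunov exponents \cite{Bochi}.

\begin{lemma}\label{contraction}
Let $\V$ be rich. Then $\gamma>0$, and the following hold.
\begin{enumerate}[(i)]
\item For each $a\in(0,\gamma)$ there are $\psi\in\G$ and a closed ball $B\subset\Omega$, centered at a fixed point of $\psi$, such that $\sup_B|D\psi|\le e^{-a|\psi|/N}<1$.
\item Every closed cube in $\Omega$ can be mapped into any nonempty open subset of $\Omega$ by an element of $\G$.
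\end{enumerate}
\end{lemma}
\begin{proof}
By density, $u\mapsto(u(x),Du(x))$ maps $\V$ onto $\R^N\times\R^{N\times N}$ for each $x\in\Omega$. A field with $u(x)=0$ and $Du(x)=\Id$ shows that $\gamma>0$. Local finite-dimensional inverses and a partition of unity give a right inverse that is continuous in $x$. Thus we can prescribe the trajectory of a point together with the derivative of the flow along it. In particular, for each compact $K\subset\Omega$ there is $C_K$ such that, for $x,y\in K$ and $O\in SO(N)$, some $\eta\in\G$ satisfies
\begin{equation}\label{jet}
 \eta(y)=x,\qquad D\eta(y)=O,\qquad|\eta|\le C_K .
\end{equation}

Since the embedding is compact, we can choose $K$ so that $|\dv u|\le a\|u\|_\V$ outside $K$ for all $u\in\V$. By Liouville's formula and $a<\gamma$, the integrals
\[
 \int_0^1\big(\dv v(t,\phi_t^v(x))-a\|v(t)\|_\V\big)\,dt
\]
are unbounded above. Such an integral does not decrease when we discard the times before the first visit and after the last visit to $K$. Inverting the remaining part of the flow, we obtain $\phi\in\G$ and points $x,y=\phi(x)$ in $K$ with
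\[
 \det D\phi(x)<e^{-a(|\phi|+C_K)} .
\]
Write $D\phi(x)=U\Sigma W$ with $U,W\in SO(N)$ and $\Sigma$ positive diagonal. Let $P\in SO(N)$ permute the coordinate vectors cyclically up to signs. Apply \eqref{jet} with $O=W^{-1}PU^{-1}$, and set $\psi=(\eta\circ\phi)^N$. Then $\psi(x)=x$, $|\psi|\le N(|\phi|+C_K)$, and
\[
 D\psi(x)=W^{-1}(P\Sigma)^NW=\pm(\det\Sigma)\,\Id .
\]
Hence $|D\psi(x)|<e^{-a|\psi|/N}$. In particular $\psi\ne\Id$, so $|\psi|>0$. The strict inequality persists on a small ball, which proves (i).

For (ii), finitely many flows of smooth compactly supported fields shrink the cube and carry it into the open set. Approximate these fields in $C^1$ by elements of $\V$.
\end{proof}

A single template can now hold unrelated images for the different gates. We store them in successive images of a region under a contraction, as in distortion arguments for transformation groups \cite{CF}.

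\begin{lemma}\label{storage}
Let $\psi\in\G$ and $\psi(B)\subset B\subset\Omega$. Suppose that $\zeta_1,\dots,\zeta_T\in\G$ map a nonempty compact set $K\subset\Omega$ onto pairwise disjoint subsets of $B\setminus\psi(B)$. Given $j\le T$, $R\ge0$ and $F_i\in BV\cap L^\infty$ vanishing outside $K$, set
\[
 p_i=\Big\lceil\frac R{|\psi|}\min\Big\{1,\frac{\tau_i}{\tau_j}\Big\}\Big\rceil,\qquad
 I=\sum_{i=1}^TF_i\circ(\psi^{p_i}\circ\zeta_i)^{-1}.
\]
There is a field $v$ with $E(v)\le R^2/\tau_j+C(R+1)$ such that the frames of $(I,v)$ satisfy $f_i=F_i$ on $K$ and $|f_i|\le\max_l\|F_l\|_\infty$ on $\Omega$. The constant is independent of $R$ and the $F_i$.
\end{lemma}
\begin{proof}
The sets $\psi^p(B)\setminus\psi^{p+1}(B)$, $p\ge0$, are disjoint. Hence so are the sets $\psi^{p_i}(\zeta_i(K))$. This gives the assertions on the frames for $\phi_i=(\psi^{p_i}\circ\zeta_i)^{-1}$. The length of $\phi_i\circ\phi_{i-1}^{-1}$ is at most $R(\tau_i-\tau_{i-1})/\tau_j+C$ for $i\le j$, and at most $C$ for $i>j$. Apply \eqref{join}.
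\end{proof}

\begin{proposition}[Upper bound]\label{upper}
Assume (V) or (P), and \eqref{regime}. Then $\min\J\le\min_jH_j+o_P(1)$.
\end{proposition}
\begin{proof}
The true pair gives the bound $H_{T+1}$. Let $j\le T$ and $\lambda<\infty$. Fix a small $\varepsilon>0$ and $0<\kappa''<\kappa'<\kappa$, and put $R=L/\kappa''$. Let $\xi_i'=\xi_i\one_{\{|\xi_i|\le b\}}$, with $b$ so large that $\|\xi_i-\xi_i'\|\le\varepsilon$ with high probability.

\emph{Step 1: images that reproduce the noise.} Put $G_i=0$ for $i<j$. For $i\ge j$ in setting (V), put $G_i=\sigma\xi_i'$ on $Q$ and zero elsewhere. In setting (P), let
\[
 \Delta=\{z:\varepsilon^2\le|z|\le1-\varepsilon^2\},\qquad
 S_\theta=\{z\theta+y\theta^\perp:z\in\Delta,\ |y|\le\delta\}.
\]
Each $S_\theta$ consists of two rectangles. Fix $\delta$ so small that, for each $i$, the sets $S_\theta$, $\theta\in\Theta_i$, are disjoint subsets of $\Omega$. For $i\ge j$, put
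\[
 G_i=\sum_{\theta\in\Theta_i}G_{i,\theta},\qquad
 G_{i,\theta}(x)=\frac\sigma{2\delta}\,\xi_i'(\theta,x\cdot\theta)\one_{S_\theta}(x).
\]
Then $P_\theta G_{i,\theta}=\sigma\xi_i'(\theta,\cdot)\one_\Delta$. For another $\theta'\in\Theta_i$, each value of $P_{\theta'}G_{i,\theta}$ is a sum of at most $m$ independent centered terms of size $O(1/m)$. Its variance is thus $O(1/m)$. In both settings the $G_i$ are bounded uniformly in $m$, and with high probability
\[
 \|\T_iG_i-\sigma\xi_i\|\le4\sigma\varepsilon\qquad(i\ge j).
\]

We will apply Lemma~\ref{storage} to $F_i=(f_i^\dagger+G_i)\one_K$. Here $K$ is a closed cube in $Q$ in setting (V), and a closed disc in $\Omega$ containing all the rectangles in its interior in setting (P). The frames are bounded independently of $K$ and $m$. We can therefore fix $K$ so large that
\[
 \|\T_i(f_i-f_i^\dagger-G_i)\|\le\varepsilon\qquad\text{for all }i.
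\]

\emph{Step 2: total variation of the template.} We choose $\psi$ and $\zeta_i$, independently of $m$, so that
\begin{equation}\label{tvtemplate}
 \TV(I)\le C(1+me^{-\kappa'R}).
\end{equation}
In setting (V), take $\psi$ and $B$ from Lemma~\ref{contraction}(i) with $a=N\kappa'/(N-1)$, and the $\zeta_i$ from part (ii). Then $|\cof D\psi^p|\le e^{-\kappa'p|\psi|}$ on $B$. Also $\TV(F_i)\le C$ for $i<j$, and $\TV(F_i)\le Cm$ for $i\ge j$. Lemma~\ref{transport} gives \eqref{tvtemplate}.

In setting (P), choose $u$ with $a_2>\kappa'$, and let $\psi$ be the time-one map of $-u$. Then $|\psi|\le1$, so $p_i\ge R$ for $i\ge j$. By Sternberg's theorem \cite{Sternberg}, a smooth local contraction with nonresonant multipliers is smoothly conjugate to its linear part. Thus, in oriented smooth coordinates near the zero of $u$,
\[
 \psi(z_1,z_2)=(e^{-a_1}z_1,e^{-a_2}z_2).
\]
Let $B$ be a small coordinate disc centered at the origin.

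The disc theorem states that two orientation-preserving smooth embeddings of finitely many disjoint closed discs into a connected planar domain differ by a compactly supported smooth isotopy \cite[Chapter~8]{Hirsch}. Such isotopies lie in $\G$, because the inclusion $C_c^\infty\subset\V$ is continuous by the closed graph theorem. Apply the disc theorem first inside $K$, to neighborhoods of the rectangles, and then in $\Omega$, to $K$ itself. We obtain maps $\zeta_i$ as in Lemma~\ref{storage} with one more property: near each rectangle of $S_\theta$, $\theta\in\Theta_i$, the map $\zeta_i$ is a similarity in the above coordinates and takes $\theta^\perp$ to the $z_2$-direction.

The variations of $G_i\circ\zeta_i^{-1}$ in $z_1$ and $z_2$ are then at most $Cm$ and $C$, respectively. Composition with $\psi^{-p}$ multiplies them by $e^{-a_2p}$ and $e^{-a_1p}$. The terms $f_i^\dagger\one_K$ contribute at most $C$. This proves \eqref{tvtemplate}.

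\emph{Step 3: the value of $\J$.} By \eqref{tvtemplate}, $\mu_1\TV(I)\le C(\mu_1+e^{L-\kappa'R})\to0$. Hence
\[
 \J(I,v)\le\frac{j-1}T(\sigma+\varepsilon)^2+(1+4\sigma)^2\varepsilon^2
 +\frac\lambda{(\kappa'')^2\tau_j}+o_P(1).
\]
Let $\varepsilon\to0$ and $\kappa''\to\kappa$.
\end{proof}

\subsection{Flows below the critical length}

For voxel data, the total variation of a frame may exceed order $m$ well before the flow reaches length $L/\kappa$. We therefore count the degrees of freedom of the deformation and of the template separately.

\begin{proposition}[Short flows do not fit noise]\label{lower}
Assume $\mu_1\to0$ and $L\to\infty$. For projection data, let $\bar\kappa>\beta$. For voxel data, let $\V$ be $k$-admissible and
\[
 \bar\kappa>\max\Big\{\frac{N-1}N\gamma,\ \frac\gamma k,\ \frac\beta k\Big\}.
\]
Fix $A>0$ and a gate $i$. Let $\mathcal H_m$ consist of all $h=\T_i(I\circ\phi^{-1})$ with $\|h\|\le A$, $\TV(I)\le A/\mu_1$ and $|\phi|\le L/\bar\kappa$. Then
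\[
 \sup_{h\in\mathcal H_m}|\langle\xi_i,h\rangle|=o_P(1).
\]
\end{proposition}
\begin{proof}
We verify the hypothesis of Lemma~\ref{lln}. Put $M=A/\mu_1$ and $R=L/\bar\kappa$. Then $Me^L=Am$, and $M\ge1$ for large $m$.

\emph{Projection data.} Choose $\beta<a<\bar\kappa$. The frame $f=I\circ\phi^{-1}$ satisfies $\TV(f)\le CMe^{aR}=o(m)$ and $|\int f|\le C\|h\|$. Its extension by zero therefore has variation $o(m)$, and so does each $P_\theta f$, uniformly over $\mathcal H_m$. Consequently the projections are within $L^1$-distance $o(1)$ of step functions on $o(m)$ equal intervals. Taking means over the detector cells gives one approximating subspace of dimension $o(n)$.

\emph{Voxel data: the deformation.} Let $p=\lceil R\rceil+1$. Each $\phi$ under consideration factors as $\eta_p\circ\dots\circ\eta_1$ with $|\eta_l|\le1$. A bounded set of $C^k$ maps on a cube has a uniform $\delta$-net with at most $\exp(C\delta^{-N/k})$ elements \cite{KT}. Hence there is a set of that size in $\{|\eta|\le1\}$ from which we can choose $\tilde\eta_l$ with $\|\eta_l^{-1}-\tilde\eta_l^{-1}\|_\infty\le\delta$. Put $\tilde\phi=\tilde\eta_p\circ\dots\circ\tilde\eta_1$.

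Choose $\max\{\beta,\gamma\}<a<k\bar\kappa$, and replace the factors one at a time. Before the $l$th factor acts, the image has total variation at most $CMe^{a(l-1)}$. The later factors multiply an $L^1$ error by at most $Ce^{a(p-l)}$. Lemma~\ref{transport} thus gives
\[
 \|I\circ\phi^{-1}-I\circ\tilde\phi^{-1}\|_{L^1}\le Cp\delta Me^{aR}.
\]
For $\delta=(p^2Me^{aR})^{-1}$, this tends to zero. The logarithm of the number of possible maps $\tilde\phi$ is at most
\[
 Cp\,\delta^{-N/k}\le Cp^{1+2N}M^Ne^{NLa/(k\bar\kappa)}=o(M^Ne^{NL})=o(n).
\]

\emph{Voxel data: the template.} Fix $\tilde\phi$, and let $\rho=\det D\tilde\phi$. Choose $\frac{N-1}N\gamma<a'<\bar\kappa$. Since $\int_\Omega\rho=|\Omega|$ and $|\tilde\phi|\le p$,
\[
 M\|\rho\|_{L^N}\le CM\|\rho\|_\infty^{(N-1)/N}\le CMe^{a'R}=:\omega=o(m).
\]
Apply Lemma~\ref{weighted} with $d=\lceil(\omega m)^{N/2}\rceil=o(n)$. After a change of variables, $I\circ\tilde\phi^{-1}$ is within $L^1$-distance $C(\omega/m)^{1/2}$ of the space $\{z\circ\tilde\phi^{-1}:z\in Z\}$. The images of these spaces under $\T$ are the required subspaces.
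\end{proof}

\subsection{Growth rates for Gaussian and Sobolev kernels}

\begin{proposition}\label{examples}
\begin{enumerate}[(i)]
\item Let $\chi\in C^\infty(\R^N)$ be positive in $\Omega$ and zero outside, with $\max\chi=1$. Let $\V$ have the reproducing kernel $\chi(x)\chi(y)e^{-|x-y|^2/(2\ell^2)}\Id$. Then voxel data satisfy (V), with $\kappa=(N-1)/(\ell\sqrt N)$.
\item Let $\Omega$ be the unit disc, $s\in\{3,4,5\}$, and $\V=H_0^s(\Omega;\R^2)$ with $\|u\|_\V^2=\langle(-\Delta)^su,u\rangle$. Then projection data satisfy (P), with
\[
 \kappa^2=\frac{c_s}{s-2},\qquad c_s=\frac1{2^{2s-1}\pi((s-1)!)^2}.
\]
In particular, $\kappa^2=1/(128\pi)$ for $s=3$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (i), $\V$ is $k$-admissible for every $k$, so it embeds compactly in $C_0^1$. It contains $\chi(x)e^{-|x|^2/(2\ell^2)}$ times every polynomial field, so it is dense.

In (ii), the kernel is the Dirichlet Green function of $(-\Delta)^s$ times $\Id$. With $d=|x-y|$ and $\rho=(1-|x|^2)(1-|y|^2)$, Boggio's formula \cite[Lemma~2.27]{GGS} expresses this function as
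\[
 \frac{c_s}2d^{2s-2}\int_0^{\rho/d^2}\frac{z^{s-1}}{1+z}\,dz
 =\frac{c_s}2\Big(\frac{\rho^{s-1}}{s-1}-\frac{d^2\rho^{s-2}}{s-2}\Big)+O(d^4|\log d|)
\]
as $d\to0$, locally uniformly in $\Omega$. Thus both kernels have the form
\[
 \chi(x)\chi(y)\big(1-\tfrac12\alpha(x)\alpha(y)d^2+o(d^2)\big)\Id .
\]
Put $w=\chi\alpha$. In (i), $w=\chi/\ell$. In (ii),
\[
 \chi^2=\frac{c_s}{2(s-1)}(1-|x|^2)^{2s-2},\qquad w^2=\frac{c_s}{s-2}(1-|x|^2)^{2s-4}.
\]

Write $u=\chi\tilde u$. Differentiating the kernel on the diagonal shows that the components of $\tilde u(x)$ and of $A=D\tilde u(x)/\alpha(x)$ are orthonormal functionals on $\V$. Hence, with the Frobenius norm of $A$,
\begin{equation}\label{jets}
 Du(x)=\tilde u(x)\otimes\nabla\chi(x)+w(x)A,\qquad|\tilde u(x)|^2+|A|_F^2\le\|u\|_\V^2,
\end{equation}
and every pair $(\tilde u(x),A)$ is attained with equality. For unit vectors $\nu$, it follows that
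\begin{align*}
 |\dv u-u\cdot\nabla\log\chi|&\le\sqrt N\,w\,\|u\|_\V,\\
 |\nu\cdot Du\,\nu-\tfrac12u\cdot\nabla\log\chi|&\le\big(w^2+\tfrac14|\nabla\chi|^2\big)^{1/2}\|u\|_\V .
\end{align*}
The second line uses $|(\nabla\chi\cdot\nu)\nu-\frac12\nabla\chi|=\frac12|\nabla\chi|$.

Along a trajectory, $u\cdot\nabla\log\chi$ integrates to the change of $\log\chi$. Moreover, $|u\cdot\nabla\log\chi|\le|\nabla\chi|\|u\|_\V$, and $\nabla\chi\to0$ as $\chi\to0$. Hence $\chi(\phi(x))/\chi(x)\le C_\varepsilon e^{\varepsilon|\phi|}$ for every $\varepsilon>0$. We conclude that $\gamma\le\sqrt N\max w$. In the plane, where $|\cof D\phi|=|D\phi|$, we also get $\beta^2\le\max(w^2+\frac14|\nabla\chi|^2)$.

At a maximum point of $w$, take $\tilde u=0$ and $A=\Id/\sqrt N$ in \eqref{jets}. The flow of this field shows that $\gamma=\sqrt N\max w$, which proves (i).

In (ii), the inequality $(s-1)(s-2)/2\le2s-4$ gives
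\[
 w^2+\tfrac14|\nabla\chi|^2=\frac{c_s}{s-2}(1-|x|^2)^{2s-4}\Big(1+\frac{(s-1)(s-2)}2|x|^2\Big)\le w(0)^2 .
\]
Thus $\beta\le w(0)$. At $x=0$, take $\tilde u=0$ and $A=\operatorname{diag}(A_1,A_2)$, with $0<A_1<A_2$, $|A|_F<1$, $A_2$ close to $1$, and $A_2/A_1$ irrational. Since $C_c^\infty$ is dense in $\V$, these finitely many conditions are met by a field in $C_c^\infty$ of norm less than one. Hence $\beta=w(0)$ and (P) holds.
\end{proof}

\section{Behavior of the minimizers}\label{sec4}

\begin{theorem}[Sharp overfitting threshold]\label{main}
Assume (V) or (P), and \eqref{regime}. Then $\min\J\to\min_jH_j$ in probability. For every $\varepsilon>0$, with high probability, each global minimizer of \eqref{model} admits an index $j\in\{1,\dots,T+1\}$ that minimizes \eqref{H} and satisfies
\[
 \|\T_if_i-\T_if_i^\dagger\|\le\varepsilon\quad(i<j),\qquad
 \|\T_if_i-g_i\|\le\varepsilon\quad(i\ge j),
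\]
and $\big|\mu_2E(v)+\sigma^2(j-1)/T-H_j\big|\le\varepsilon$.
\end{theorem}
\begin{proof}
With high probability, $\min\J\le\sigma^2+1$ and the norms $\|g_i\|$ are bounded. All minimizers then satisfy $\TV(I)\le A/\mu_1$ and $\|\T_if_i\|\le A$ for a fixed $A$. Fix $\bar\kappa>\kappa$. Let $j$ be the first index with $|\phi_{t_j}^v|>L/\bar\kappa$, or $T+1$ if there is none. In both settings, Proposition~\ref{lower} applies to the gates $i<j$ and gives
\[
 \|\T_if_i-g_i\|^2=\|\T_if_i-\T_if_i^\dagger\|^2+\sigma^2+o_P(1),
\]
uniformly over the minimizers. Therefore
\begin{equation}\label{split}
\begin{aligned}
 \J(I,v)\ge{}&\sigma^2\frac{j-1}T+\mu_2E(v)\\
 &+\frac1T\sum_{i<j}\|\T_if_i-\T_if_i^\dagger\|^2+\frac1T\sum_{i\ge j}\|\T_if_i-g_i\|^2-o_P(1).
\end{aligned}
\end{equation}
If $j\le T$, then \eqref{clock} gives $\mu_2E(v)\ge\mu_2L^2/(\bar\kappa^2\tau_j)$. For $\lambda=\infty$ this forces $j=T+1$. In all cases, given $\delta>0$, the first two terms on the right of \eqref{split} add up to at least $H_j-\delta$, provided that $\bar\kappa$ is close to $\kappa$ and $m$ is large.

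On the other hand, Proposition~\ref{upper} gives $\J(I,v)\le\min_lH_l+o_P(1)$. For small $\delta$, the index $j$ must therefore minimize $H_j$, and the remaining nonnegative terms in \eqref{split} add up to at most $\delta+o_P(1)$. All the assertions follow because $\delta$ is arbitrary.
\end{proof}

Comparing $H_j$ with $H_{T+1}$ gives the threshold.

\begin{corollary}\label{threshold}
Under the assumptions of Theorem~\ref{main}, set
\[
 \lambda_*=\sigma^2\kappa^2\max_{1\le q\le T}\frac qT\,\tau_{T-q+1}.
\]
The following limits hold in probability, uniformly over the global minimizers.
\begin{enumerate}[(i)]
\item If $\lambda>\lambda_*$, then $\|\T_if_i-\T_if_i^\dagger\|\to0$ for every $i$.
\item If $\lambda<\lambda_*$, then $\|\T_Tf_T-g_T\|\to0$, and hence $\|\T_Tf_T-\T_Tf_T^\dagger\|\to\sigma$.
\end{enumerate}
For $\lambda$ slightly below $\lambda_*$, the gates that reproduce their noise are the last $q$, where $q$ attains the maximum above.
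\end{corollary}

For $t_i=i/T$, we have $\tau_{T-q+1}=\sum_{l=q}^T1/l$. The maximizing $q$ is then the optimal number of candidates to skip in the secretary problem with $T+1$ candidates \cite{Ferguson}. Both $q/T$ and the maximum tend to $1/e$ as $T\to\infty$. For $0<\lambda<\lambda_*$, Theorem~\ref{main} also shows that the estimated motion has energy of order $L^2$, even if the object is at rest.

\begin{remark}[Role of the divergence]\rm
Suppose that $\V$ consists of divergence-free fields and is $k$-admissible for every $k$. Then $\gamma=0$, and Proposition~\ref{lower} holds for voxel data with every $\bar\kappa>0$. Comparing \eqref{split} with the true pair shows that all gates are denoised for every $\lambda>0$. For smooth kernels and voxel data, the positive threshold is therefore due to compressibility.
\end{remark}

Finally, we allow arbitrary parameters and let the noise level $\sigma=\sigma_m$ grow. For voxel data, define
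\[
 \operatorname{err}(I,v)=\max_i\|\T f_i-f_i^\dagger\|,
\]
using the normalized $L^2$ norm on $Q$. Averaging each $g_i$ over $d$ blocks has variance $\sigma^2d/m^N$. With $d\to\infty$ slowly, this elementary estimator is consistent whenever $\sigma=o(m^{N/2})$.

\begin{theorem}[Logarithmic noise tolerance]\label{tolerance}
Consider voxel data, and let $\V$ be rich.
\begin{enumerate}[(i)]
\item Suppose that $\sigma=o(\log m)$. For $\mu_1=m^{-1/2}$ and $\mu_2=(1+\sigma)/\log m$, we have $\operatorname{err}(I,v)\to0$ in probability, uniformly over the global minimizers.
\item Suppose that two true frames differ on a subset of $Q$ of positive measure. There are $c_0,C_0>0$ such that, if $\sigma\ge C_0\log m$, the following holds with high probability. For all $\mu_1,\mu_2>0$, every global minimizer satisfies $\operatorname{err}(I,v)>c_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof the constants do not depend on $\sigma$.

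(i) Comparison with the true pair gives, with high probability,
\[
 \TV(I)\le C(1+\sigma)^2m^{1/2},\qquad E(v)\le C(1+\sigma)\log m=o(\log^2m).
\]
By \eqref{clock} and Lemma~\ref{transport}, $\TV(f_i-f_i^\dagger)\le m^{1/2+o(1)}$. Partition $Q$ into boxes whose sides contain between $m^{1/4}$ and $3m^{1/4}$ whole voxels, and let $\Pi$ take the means over these boxes. For $h_i=\T(f_i-f_i^\dagger)$, the Poincar\'e inequality gives
\begin{equation}\label{blocks}
 |\langle\xi_i,h_i\rangle|\le\|\Pi\xi_i\|\|h_i\|+C\|\xi_i\|_\infty m^{-3/4}\TV(f_i-f_i^\dagger).
\end{equation}
Here $\mathbb E\|\Pi\xi_i\|^2\le m^{-N/4}$, and $\|\xi_i\|_\infty\le C\sqrt{\log m}$ with high probability. Thus $\sigma|\langle\xi_i,h_i\rangle|\le o_P(1)(1+\|h_i\|)$. Minimality also gives
\[
 \frac1T\sum_i\|h_i\|^2\le\frac{2\sigma}T\sum_i\langle\xi_i,h_i\rangle+\mu_1\TV(I^\dagger)+\mu_2E(v^\dagger).
\]
Hence $\|h_i\|=o_P(1)$. Since $\T f_i^\dagger\to f_i^\dagger$ in $L^2(Q)$, this proves (i).

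(ii) Assume $\sigma\ge\log m$. For $T$-tuples of data, use the inner product averaged over the gates. Fix a closed cube $K\subset Q$. Let $h$ equal $\frac1T\sum_ig_i$ on the voxels contained in $K$, and zero elsewhere in $\Omega$. By the law of large numbers, with high probability
\[
 c\sigma\le\|h\|\le\|g\|\le C\sigma,\qquad\text{and hence}\qquad\TV(h)\le Cm\sigma.
\]
The rest of the argument is deterministic. Suppose that, for some parameters, a minimizer $(I,v)$ has error at most $c_0\le1$. We show that $\sigma\le C\log m$ for large $m$, if $c_0$ is small.

\emph{Step 1: consequences of minimality.} Put $F=(\T f_i)_i$ and $r=E(v)^{1/2}$. Then $\|F\|\le C$. Differentiating $\J(tI,v)$ at $t=1$ gives $\mu_1\TV(I)=2\langle g-F,F\rangle$, and therefore
\[
 \J(I,v)=\|g\|^2-\|F\|^2+\mu_2r^2 .
\]
Since $\J(0,0)=\|g\|^2$, we obtain
\begin{equation}\label{apriori}
 \mu_1\TV(I)\le C\sigma,\qquad\mu_2r^2\le C,\qquad\min\J\ge\|g\|^2-C.
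\end{equation}
If all frames of a pair $(I',v')$ equal $h$, its data term is $\|g\|^2-\|h\|^2$. For large $m$, every such pair must thus satisfy
\begin{equation}\label{compare}
 \mu_1\TV(I')+\mu_2E(v')\ge c\sigma^2 .
\end{equation}
The pair $(h,0)$ gives $\mu_1\ge c\sigma/m$. By \eqref{apriori}, $\TV(I)\le Cm$.

\emph{Step 2: an accurate minimizer must move.} Choose gates $a,b$ and $\varphi\in C_c^\infty(Q)$ with $\int(f_a^\dagger-f_b^\dagger)\varphi=1$. For small $c_0$,
\begin{equation}\label{moving}
 \int_Q(f_a-f_b)\T\varphi\,dx=\int_Q(\T f_a-\T f_b)\varphi\,dx\ge\tfrac12 .
\end{equation}
Subtracting the mean of $I$ from both frames and using the Poincar\'e inequality, we get $c\le\|f_a-f_b\|_{L^1}\le Ce^{Cr}\TV(I)$. Together with \eqref{apriori}, this gives
\begin{equation}\label{mu1}
 \mu_1\le C\sigma e^{Cr}.
\end{equation}

We claim that $r\ge c$. If $r\le1$, then $\TV(f_i)\le Cm$, and the Poincar\'e inequality on each voxel gives
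\[
 \|f_i\|_{L^1(Q)}\le\|\T f_i\|_{L^1(Q)}+Cm^{-1}\TV(f_i)\le C.
\]
Since $\|\T\varphi-\varphi\|_\infty\le C/m$, \eqref{moving} implies for large $m$ that
\[
 \tfrac14\le\int(f_a-f_b)\varphi\,dx=\int f_a\big(\varphi-(\varphi\circ\eta)\det D\eta\big)\,dx,
 \qquad\eta=\phi_{t_b}^v\circ(\phi_{t_a}^v)^{-1}.
\]
For small $r$, the bracket is supported in $Q$ and bounded by $Cr$. This proves the claim.

\emph{Step 3: a contracted competitor.} Take $\psi$ and $B$ from Lemma~\ref{contraction}(i), and $\zeta\in\G$ with $\zeta(K)\subset B$. For $p\ge1$, let $I'=h\circ(\psi^p\circ\zeta)^{-1}$. By \eqref{join}, there is $v'$ with $\phi_{t_i}^{v'}=(\psi^p\circ\zeta)^{-1}$ for $1\le i\le T$ and $E(v')\le Cp^2$. All frames of $(I',v')$ equal $h$. By Lemma~\ref{transport} and \eqref{mu1},
\[
 \mu_1\TV(I')\le C\sigma^2me^{Cr-cp}.
\]
This is at most $C\sigma^2/m$ for $p=\lceil C_1(r+\log m)\rceil$ with $C_1$ large. Now \eqref{compare}, \eqref{apriori} and $r\ge c$ give
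\[
 \sigma^2\le C\mu_2p^2\le C\frac{(r+\log m)^2}{r^2}\le C\log^2m .
\]
Choosing $C_0$ large completes the proof.
\end{proof}

\begin{remark}[A remedy]\rm
Replace $\TV(I)$ in \eqref{model} by $\frac1T\sum_i\TV(f_i)$, the discrete form of a variant discussed in \cite{CGO}. Take $\mu_1=m^{-1/2}$ and any $\mu_2\to0$. Minimizers then satisfy $\TV(f_i)\le C(1+\sigma)^2m^{1/2}$ with high probability, and \eqref{blocks} gives consistency for voxel data whenever $\sigma\le m^{1/13}$. We have not optimized this exponent.
\end{remark}

\section{Conclusion}\label{sec5}

When total variation acts only on the template, a compressible flow can bring noise into the frames at a cost of order $\mu_2\log^2(m\mu_1)$. In settings (V) and (P) and in the regime \eqref{regime}, we found the exact constant and determined which gates reproduce their noise. For voxel data with non-identical frames and a rich velocity space, no choice of parameters raises the noise tolerance above order $\log m$. Penalizing the frames restores a polynomial tolerance.

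These results concern global minimizers over $BV(\Omega)\cap L^\infty(\Omega)$, the objects studied in \cite{WC}. They do not apply to local minimizers found by descent methods, or to templates restricted to the data grid. For projection data, our conclusions concern the fitted projections, and we make no claim about recovery of the images.

\begin{thebibliography}{99}
\bibitem{AAT} S.~Allassonni\`ere, Y.~Amit, and A.~Trouv\'e. Towards a coherent statistical framework for dense deformable template estimation. \emph{J. R. Stat. Soc. Ser. B}, 69:3--29, 2007.
\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{BS} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73, 1967.
\bibitem{Bochi} J.~Bochi. Genericity of zero Lyapunov exponents. \emph{Ergodic Theory Dynam. Systems}, 22, 2002.
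\bibitem{BIM} K.~Bredies, J.~A. Iglesias, and G.~Mercier. Boundedness and unboundedness in total variation regularization. \emph{Appl. Math. Optim.}, 88, 2023.
\bibitem{CF} D.~Calegari and M.~H. Freedman. Distortion in transformation groups. \emph{Geom. Topol.}, 10, 2006.
\bibitem{CGO} C.~Chen, B.~Gris, and O.~\"Oktem. A new variational model for joint image reconstruction and motion estimation in spatiotemporal imaging. \emph{SIAM J. Imaging Sci.}, 12:1686--1719, 2019.
\bibitem{CO} C.~Chen and O.~\"Oktem. Indirect image registration with large diffeomorphic deformations. \emph{SIAM J. Imaging Sci.}, 11, 2018.
\bibitem{DATP1} L.~Devilliers, S.~Allassonni\`ere, A.~Trouv\'e, and X.~Pennec. Template estimation in computational anatomy: Fr\'echet means in top and quotient spaces are not consistent. \emph{SIAM J. Imaging Sci.}, 10:1139--1169, 2017.
\bibitem{DATP2} L.~Devilliers, S.~Allassonni\`ere, A.~Trouv\'e, and X.~Pennec. Inconsistency of template estimation by minimizing of the variance/pre-variance in the quotient space. arXiv:1706.10125, 2017.
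\bibitem{Ferguson} T.~S. Ferguson. Who solved the secretary problem? \emph{Statist. Sci.}, 4, 1989.
\bibitem{GGS} F.~Gazzola, H.-C. Grunau, and G.~Sweers. \emph{Polyharmonic Boundary Value Problems}. Springer, 2010.
\bibitem{Hirsch} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{HR} J.-C. H\"utter and P.~Rigollet. Optimal rates for total variation denoising. In \emph{Conference on Learning Theory}, 2016.
\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
\bibitem{MRSS} J.~S. Marron, J.~O. Ramsay, L.~M. Sangalli, and A.~Srivastava. Functional data analysis of amplitude and phase variation. \emph{Statist. Sci.}, 30, 2015.
\bibitem{Roz} G.~V. Rozenblum. Distribution of the discrete spectrum of singular differential operators. \emph{Dokl. Akad. Nauk SSSR}, 202, 1972.
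\bibitem{Sternberg} S.~Sternberg. Local contractions and a theorem of Poincar\'e. \emph{Amer. J. Math.}, 79, 1957.
\bibitem{vdG} S.~van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.
\bibitem{WC} Z.~Wei and C.~Chen. A mathematical study of joint image reconstruction and motion estimation using optimal control. arXiv preprint, October 2023.
\bibitem{Younes} L.~Younes. \emph{Shapes and Diffeomorphisms}. Springer, 2010.
\end{thebibliography}

\end{document}
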